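# The Length of the Cut-Weave Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinitz, Krauthgamer and Wagner built their resistance sparsifiers using the *Cut-Weave game*. In each round one player names a bisection of $n$ vertices, and the other adds a simple $r$-regular graph in which every vertex has an edge across that bisection. They showed that $O(r\log^2 n)$ rounds suffice to force an expander. We prove that the optimal number of rounds is $\Theta(r\log n/\log r)$ whenever $(\log n)^{\Omega(1)}\le r\le 2^{O(\sqrt{\log n})}$, a range that includes all the values of $r$ they use. The upper bound is attained in polynomial time. Slightly above this range the game ends in $o(r)$ rounds, and for $r=\lceil n^{1/k}\rceil$ with a fixed integer $k\ge2$ its length is $r^{1-1/k}$, up to a factor of $O(\log^2 n)$. Both lower bounds come from one strategy, under which an edge must be displaced $k-1$ times before it can cross a certain balanced cut.

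## 1 Introduction

A useful way to build an expander is to ask repeatedly for edges across a cut. In the Cut-Matching game of Khandekar, Rao and Vazirani [KRV09], each request is a bisection and each answer is a perfect matching across it. If the answers must come from a given host graph, however, such a matching need not exist.

Dinitz, Krauthgamer and Wagner [DKW15] met this obstacle while looking for sparse regular expanders inside dense ones, which is the main step in their construction of resistance sparsifiers. They relaxed the matching to a *weave*, an $r$-regular graph in which every vertex has at least one crossing edge. Their Cut-Weave theorem [DKW15, Theorem 2.5] states that $O(r\log^2 n)$ rounds force an expander, and in fact force edge-expansion $r/2$.

The factor $r$ in this bound is costly. In the main application $r$ is a power of $\log n$ whose exponent depends on the density and expansion of the host graph. This power passes through the number of rounds into the degree of the subgraph and the size of the sparsifier. It is also not clear why the factor should be needed if constant expansion is the goal. A weave has at least as many crossing edges as a matching, and with matchings $O(\log n)$ rounds suffice [KKOV07].

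**Question 1.1.** How many rounds are needed to force an expander with $r$-regular weaves? In particular, must this number grow with $r$?

We show that it must, and determine it up to a constant factor for all the values of $r$ used in [DKW15]. We also show that the answer takes a different form when $r$ is large.

### 1.1 Results and Techniques

Throughout, $2\le r<n$, the product $nr$ is even, and $\log$ is to base 2. For a multigraph $H$ on a set $V$ of $n$ vertices, $\partial X$ denotes the number of edges leaving $X\subseteq V$. The *edge-expansion* is $\phi(H)=\min\{\partial X/|X| : 0<|X|\le n/2\}$. A *bisection* is a partition $(S,\bar S)$ of $V$ whose sizes differ by at most one.

**Definition 1.2 (Cut-Weave game [DKW15]).** Initially $H$ has no edges. In each round the *cut player* names a bisection. The *weave player* returns a simple $r$-regular graph on $V$ in which every vertex has a neighbor on the opposite side, and its edges are added to $H$. Edges repeated in different rounds are kept as parallel edges.

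Let $\mathcal T(n,r,\psi)$ be the least number of rounds in which the cut player can force $\phi(H)\ge\psi$. Let $\mathcal T(n,r)$ be the least number in which he can *win*, that is, force $\phi(H)>\frac13$.

Our main result is a lower bound against every cut player, with no restriction on running time. On first reading one may take $\rho=r$.

**Theorem 1.3.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$ be an integer, let $10^6\le\rho\le r$, and suppose $n\ge r(k^2\rho)^{k-1}$. Then for every $0<\psi\le\rho$,*
$$\mathcal T(n,r,\psi)\ \ge\ c\,k\rho\,(\psi/\rho)^{1/k}.$$
*In particular, $\mathcal T(n,r)=\Omega(k\rho^{1-1/k})$.*

The weave player maintains $k$ nested partitions, of which the coarsest is a balanced cut, and places each weave inside the small parts. To do so she must bring vertices from both sides of the bisection into every small part. One vertex can supply crossing edges to about $r$ others, so she needs to move only an $O(1/r)$ fraction of the vertices. The difficulty is to scatter these vertices everywhere without pulling their old edges across the balanced cut. We do this so that each cluster of moved vertices lands inside a single cluster one level higher. An edge then climbs at most one level each time it is moved.

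Two strategies for the cut player complement this bound. The first improves the Cut-Weave theorem for all $r$.

**Theorem 1.4.** *For every $1\le\psi\le r$, the cut player has a polynomial-time strategy that forces $\phi(H)\ge\psi$ within $O\big(r\log n/\log(2r/\psi)\big)$ rounds.*

Thus the guarantee $\phi(H)\ge r/2$ of [DKW15] takes only $O(r\log n)$ rounds, and winning takes $O(r\log n/\log r)$. The second strategy shows that the factor $\rho^{-1/k}$ in Theorem 1.3 is necessary.

**Theorem 1.5.** *If $k\ge2$ is an integer and $n\le r^k$, then $\mathcal T(n,r)=O(k\,r^{1-1/k}\log^2 n)$.*

Combining the three theorems gives the following.

**Corollary 1.6.** *Fix $0<\varepsilon<1$, $C\ge1$ and an integer $k\ge2$, and let $n$ be sufficiently large. The implied constants may depend on these fixed parameters.*

1. *If $(\log n)^\varepsilon\le r\le 2^{C\sqrt{\log n}}$, then $\mathcal T(n,r)=\Theta(r\log n/\log r)$. The same holds for $\mathcal T(n,r,\psi)$ whenever $\frac13\le\psi\le r^{1-\varepsilon}$.*
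2. *If $r\ge 2^{3\sqrt{\log n\log\log n}}$, then $\mathcal T(n,r)=o(r)$.*
3. *If $n^{1/k}\le r\le Cn^{1/k}$, then $\Omega(r^{1-1/k})\le\mathcal T(n,r)\le O(r^{1-1/k}\log^2 n)$.*

Gaps remain outside these ranges. For the target $\psi=r/2$ and $r=(\log n)^{\Theta(1)}$, our bounds differ by a factor of $O(\log\log n)$. We also do not determine the exponent of $r$ when $\log n/\log r$ is a non-integer constant.

Some weaves constructed in [DKW15] have parallel edges and loops. Allowing these only helps the weave player, and the proof of Theorem 1.4 does not use simplicity. Hence Theorems 1.3 and 1.4 and part 1 of the corollary hold for that version too. Theorem 1.5 uses simplicity in its first round.

### 1.2 Related Work

The conjecture of [DKW15] on resistance sparsifiers with $\tilde O(n/\epsilon)$ edges was proved by Chu et al. [CGP+18] using other methods; see also [LWZ24]. Our lower bound concerns the game, and so it limits arguments that use the Cut-Weave theorem as a black box. It does not bound the size of sparsifiers or the degree of expanding subgraphs. We know of no earlier improvement to the Cut-Weave theorem, and of no earlier lower bound on $\mathcal T(n,r)$ that grows with $r$.

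The closest work is on the Cut-Matching game, which is the case $r=1$. Khandekar, Khot, Orecchia and Vishnoi [KKOV07] gave an inefficient strategy with $O(\log n)$ rounds. Orecchia, Schulman, Vazirani and Vishnoi [OSVV08] proved that the ratio of rounds to expansion is $\Omega(\sqrt{\log n})$. Sherman [She09] showed that without re-routing flow, the framework cannot approximate Sparsest Cut better than $\Omega(\log n/\log\log n)$. Improved efficient cut players appear in [OSVV08, Spa26, Vau26]. We claim nothing new for $r=1$.

Our cut players use tools from this literature. Theorem 1.4 uses the entropy potential of [KKOV07], versions of which also appear in [HHG22, Vau26]. Theorem 1.5 uses the random projections of [KRV09, DKW15]. Like [HHG22], it works in a small number of phases, each of which greatly enlarges the set over which a random walk is spread. The additional issue for weaves is that all the crossing edges may be incident to only $O(n/r)$ vertices.

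## 2 A Strategy for the Weave Player

This section proves Theorem 1.3. We first show how to build a weave inside a small part of the vertex set (Section 2.1). We then maintain a hierarchy of such parts (Section 2.2) and count the edges that reach its top level (Section 2.3).

**Notation and terminology.** Set
$$p=\frac{20000}{\rho},\qquad m=\Big\lceil\frac{k^2\rho}{50}\Big\rceil .$$
Then $20000/r\le p\le\frac1{50}$, $pm\ge400k^2$ and $m\le k^2\rho/25$.

Partition $V$, once and for all, into $M=\lfloor n/(r+1)\rfloor$ *blocks*. All blocks have $r+1$ vertices, except that one may have up to $2r+1$. If $r$ is odd, every block has even size. The hypothesis on $n$ gives
$$M\ \ge\ \frac n{2r}\ \ge\ \tfrac12(25m)^{k-1}\ \ge\ 2^{k+1}m^{k-1}. \tag{1}$$

### 2.1 Weaving Inside a Cell

We begin by converting the cut player's bisection into a coloring of the blocks.

**Lemma 2.1.** *Given a bisection $(S,\bar S)$, the blocks can be colored red and blue, with at least $M/4$ of each color, so that every red block has at least $r/4$ vertices in $S$ and every blue block has at least $r/4$ vertices in $\bar S$.*

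*Proof.* Every block is eligible for at least one color. If fewer than $M/4$ were eligible for red, then
$$|S|\le \tfrac M4(r+1)+r+\tfrac{3M}4\cdot\tfrac r4\le\tfrac7{16}n+r<\tfrac{n-1}2,$$
which is impossible. The same holds for blue. Color blue every block that is eligible for blue, and color the rest red. While there are fewer than $M/4$ red blocks, recolor a blue block that is eligible for red. ∎

Call a set of $w$ blocks *supplied* if it contains at least $240w/r+3$ blocks of each color.

**Lemma 2.2.** *On the vertices of a supplied set of blocks there is a simple $r$-regular graph in which every vertex has an edge across $(S,\bar S)$. The number of its edges that join different blocks is twice the number of vertices.*

*Proof.* Arrange each block in a cyclic order. In a red block place $a=\lceil r/4\rceil$ vertices of $S$ consecutively, and in a blue block do the same with $\bar S$. Join all pairs at cyclic distance $2,\dots,\lfloor r/2\rfloor$, and if $r$ is odd also join antipodal pairs. This gives a simple $(r-2)$-regular graph. In each block the $a$ chosen vertices span at least $(a-1)(a-2)/2\ge r^2/40$ edges, which we call *spare*.

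Divide the $w$ blocks into three groups, indexed modulo 3, each having at least $80w/r$ blocks of each color. Each group then has at least $2rw$ spare edges inside $S$, and at least $2rw$ inside $\bar S$. There are at most $2rw$ vertices in total. So we can assign to each vertex $u$ of group $i$ its own spare edge $xy$ in group $i+1$, lying on the side of the bisection opposite to $u$. Replace $xy$ by $xu$ and $uy$.

This replacement raises the degree of $u$ by two, gives $u$ a crossing edge, and changes no other degree. An edge between $u$ in group $i$ and $x$ in group $i+1$ can arise only from the replacement made for $u$, so the final graph is simple. ∎

### 2.2 Maintaining the Hierarchy

A *hierarchy* is a sequence of partitions $\mathcal P_1,\dots,\mathcal P_k$ of $V$, each refining the next, where $\mathcal P_1$ consists of the blocks and $\mathcal P_k$ has two parts. The parts of $\mathcal P_j$ are *$j$-clusters*, and the 2-clusters are also called *cells*. In this subsection the *size* of a cluster is its number of blocks.

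In each round the weave player colors the blocks by Lemma 2.1. She then moves a random set of blocks, called *donors*, to new places in the hierarchy. All other blocks stay in their clusters.

**Lemma 2.3.** *For $T\le k/(8p)$ rounds, the weave player can maintain a hierarchy so that the following hold in every round.*

1. *Conditioned on the past and on the current bisection, each block is a donor with probability at most $4p$.*
2. *For $1\le j<k$, two vertices that share a $j$-cluster before the move share a $(j+1)$-cluster after it.*
3. *After the move every cell is supplied, and both $k$-clusters have size at least $M/3$.*

*Proof for $k=2$.* Start with two cells of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$, and let $d=\lceil pM/16\rceil\le pM/8$. In each round choose $2d$ red and $2d$ blue blocks uniformly at random, and put $d$ of each color into each cell.

A block is chosen with probability at most $2d/(M/4)\le p$. Property 2 holds because blocks are never split. Both cells are supplied, since $d\ge pM/32+pM/32\ge240M/r+3$. A cell grows by at most $2dT\le M/16$ over the whole game, so both keep size at least $M/3$. ∎

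*Proof for $k\ge3$.* We maintain three invariants.

- For $3\le j\le k-1$, each $j$-cluster consists of exactly $m$ clusters of level $j-1$.
- The two $k$-clusters consist of the same number $N\ge m$ of $(k-1)$-clusters.
- The smallest cell size $w$ is at least $m$, and every cell has size at most $2w$.

Initially take $N=2^km$. There are then $2^{k+1}m^{k-2}$ cells, and we divide the blocks among them as evenly as possible. By (1) each cell gets at least $m$ blocks, so the ratio between any two cell sizes is at most $1+1/m$.

Consider one round, and write $w_j=wm^{j-2}$. For $2\le j\le k-1$, every $j$-cluster has size between $w_j$ and $2w_j$. The upper bound also holds for $j=1$, since $w\ge m$.

**Step 1: choosing the donors.** Let $d=\lceil pN\rceil\le2pN$. In each of the two $k$-clusters, independently choose $d$ of its $(k-1)$-clusters uniformly at random.

Since $M\ge2Nw_{k-1}$, the number of red blocks chosen has expectation at least $\frac dN\cdot\frac M4\ge dw_{k-1}/2$. Its variance is at most $2dw_{k-1}^2$, because each of the $2d$ draws lies in $[0,2w_{k-1}]$ and sampling without replacement does not increase variance. By Chebyshev's inequality, it is below $dw_{k-1}/4$ with probability at most $32/d\le\frac14$. The same holds for blue.

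Condition on the event that both colors appear at least $dw_{k-1}/4$ times, and declare the chosen blocks to be the donors. This event has probability at least $\frac12$. Each block is therefore a donor with probability at most $2d/N\le4p$, which is property 1.

**Step 2: distributing the donors.** Remove the chosen $(k-1)$-clusters, with all their subclusters, from the hierarchy. We refer to the removed clusters as *donor clusters*. The number $\nu_j$ of surviving $j$-clusters is
$$\nu_k=2,\qquad \nu_j=2(N-d)m^{k-1-j}\quad(2\le j\le k-1).$$

We hand out the donors from the top down. First divide the donor $(k-1)$-clusters between the two $k$-clusters. Whenever a surviving $(j+1)$-cluster with $j\ge2$ has received a collection of donor $j$-clusters, break these into their $(j-1)$-clusters and divide those among its own surviving $j$-clusters. At the end, each surviving cell receives a collection of blocks, and these blocks join it.

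By construction, a donor $j$-cluster ends up inside a single $(j+1)$-cluster. Any other $j$-cluster with $j<k$ contains no donors and stays together. This proves property 2.

Each division is made by Proposition A.1. When donor $(j-1)$-clusters are divided, each recipient thus gets an equal share of each color, up to an additive error of $6w_{j-1}$.

Fix a color, and let $D\ge dw_{k-1}/4$ be its number of donor blocks. Using $d\ge pN$, and also $N\ge m$ in the case $j=k$, we have
$$\frac D{\nu_j}\ \ge\ \frac{pm}8\,w_{j-1}\qquad(2\le j\le k). \tag{2}$$
Relative to the ideal share $D/\nu_j$, the error introduced at level $j$ is therefore at most $48/(pm)\le1/(8k^2)$. An error inherited from above is divided equally among the recipients, so these relative errors add. Consequently, with $\theta=1/(8k)$, every cell receives between $(1-\theta)D/\nu_2$ and $(1+\theta)D/\nu_2$ blocks of this color.

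**Step 3: restoring the invariants.** Let $\xi=d/(N-d)\le4p$. This is the ratio of the number of donor cells to the number of surviving cells. If the cell sizes lay in $[w,w']$ before the move, then by Step 2 they now lie in
$$\big[\,w(1+(1-\theta)\xi),\ \ w'(1+(1+\theta)\xi)\,\big].$$
So the smallest size does not decrease, and the ratio of largest to smallest grows by a factor of at most $1+2\theta\xi$. Also, $N$ is replaced by $N/(1+\xi)$.

Over $T\le k/(8p)$ rounds the values of $\xi$ sum to at most $k/2$. Hence the ratio stays below $(1+1/m)e^{1/8}<2$, and $N$ stays above $2^kme^{-k/2}\ge m$. The invariants are preserved.

It remains to check property 3. By (2), each cell received at least $(1-\theta)pw/8\ge pw/10$ blocks of each color, and its new size is at most $3w$. It is supplied, because $pw/20\ge720w/r$ and $pw/20\ge3$. The two $k$-clusters have equally many cells, whose sizes differ by a factor of at most 2. So each has size at least $M/3$. ∎

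### 2.3 Completing the Proof of Theorem 1.3

Let $T\le k/(8p)$. In each round the weave player updates the hierarchy by Lemma 2.3, and answers with the union of the graphs that Lemma 2.2 provides in the cells. This is a legal weave.

Fix any strategy of the cut player. Let $e_j(t)$ be the expected number of edges of $H$ that join different $j$-clusters after round $t$. Lemma 2.2 gives $e_1(t)=2nt$.

New edges lie inside cells, so they contribute nothing at levels $2,\dots,k$ in the round in which they are added. Suppose an old edge becomes cut by $\mathcal P_{j+1}$ during a move. Then it has a donor endpoint, and by property 2 it was cut by $\mathcal P_j$ before the move. Property 1 now gives
$$e_{j+1}(t+1)\ \le\ e_{j+1}(t)+8p\,e_j(t)\qquad(1\le j<k).$$
By induction and Pascal's identity, $e_j(t)\le2n(8p)^{j-1}\binom tj$.

Both $k$-clusters have at least $M(r+1)/3\ge n/4$ vertices. Therefore, after $T$ rounds,
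$$\mathbb E\,\phi(H)\ \le\ 8(8p)^{k-1}\binom Tk\ \le\ \frac1p\Big(\frac{8epT}k\Big)^k\ \le\ \rho\Big(\frac T{ck\rho}\Big)^k,$$
where $c=1/(160000e)$. If $T<ck\rho(\psi/\rho)^{1/k}$, then indeed $T\le k/(8p)$, and the right-hand side is less than $\psi$. So no strategy forces $\phi(H)\ge\psi$ in $T$ rounds. ∎

## 3 An Improved Cut-Weave Theorem

We now prove Theorem 1.4. Both of our cut players bound the expansion of $H$ by comparing it with a random walk. For a nonnegative $V\times V$ matrix $A$, write
$$A(X,X')=\sum_{u\in X,\,v\in X'}A(u,v),\qquad A[X]=A(X,\bar X)+A(\bar X,X).$$
If $A$ is doubly stochastic, then $A(X,\bar X)=A(\bar X,X)$. For doubly stochastic $A$ and $B$, the triangle inequality for $|\mathbf 1_X(u)-\mathbf 1_X(v)|$ gives
$$(AB)[X]\le A[X]+B[X]. \tag{3}$$

Set $\sigma=\sqrt{r/\psi}$, $\eta=1/(512\sigma)$ and $\delta=1/(32r)$. The cut player maintains a doubly stochastic matrix $P$, initially the identity. After each round he selects a subgraph $F$ of the weave and replaces $P$ by $P(I-\delta L_F)$, where $L_F$ is the Laplacian of $F$. By (3), the matrix $Q=(P+P^{\mathsf T})/2$ always satisfies
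$$Q(X,\bar X)=P(X,\bar X)\le\delta\,\partial X\qquad\text{for all }X\subseteq V. \tag{4}$$

Before each round he applies Proposition A.2 to $Q$. It returns a set $U$ of one of two kinds.

- **(a)** Both $U$ and $\bar U$ have at least $n/8$ vertices, and $Q(U,\bar U)\le\eta n$.
- **(b)** $|U|<n/8$, and $Q(X,\bar U\setminus X)\ge\eta^2|X|/9$ for every $X\subseteq\bar U$ with $|X|\le|\bar U|/2$.

Let $P_v$ denote column $v$ of $P$, viewed as a probability distribution. The potential $\Psi$ is the sum of the entropies of the columns, so $0\le\Psi\le n\ln n$.

**Lemma 3.1.** *In case (a), the cut player can increase $\Psi$ by at least $n\ln(4\sigma)/(1024r)$ in one round.*

*Proof.* Let $q(v)=P_v(U)$. Exchanging $U$ and $\bar U$ replaces $q$ by $1-q$, so we may assume that at least half of the vertices have $q(v)\ge\frac12$. Let $\bar S$ consist of $\lceil n/2\rceil$ of them, and query $(S,\bar S)$.

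The set $Z=\{v:q(v)\le16\eta\}$ lies in $S$. Since $\sum_{v\in\bar U}q(v)\le\eta n$ and $|\bar U|\ge n/8$, we have $|Z|\ge n/16$. For each $v\in Z$ select one edge $vc(v)$ of the weave with $c(v)\in\bar S$, and let $F$ consist of these edges.

Write $A=I-\delta L_F$ and $P'=PA$, so that $P'_v=\sum_uA(u,v)P_u$. Since $A$ is doubly stochastic, the increase in $\Psi$ equals
$$\sum_{u,v}A(u,v)\,\mathrm{KL}(P_u\,\|\,P'_v),$$
where $\mathrm{KL}$ is relative entropy. All terms are nonnegative, and we keep only those with $v\in Z$ and $u=c(v)$.

For such a pair, $A(u,v)=\delta$ and $P_u(U)\ge\frac12$. As $v$ has degree one in $F$, we also have $P'_v(U)\le16\eta+\delta\le1/(16\sigma)$. The data processing inequality, applied to the event $U$, gives
$$\mathrm{KL}(P_u\,\|\,P'_v)\ \ge\ \tfrac12\ln(16\sigma)-\ln2\ =\ \tfrac12\ln(4\sigma).$$
Multiplying by $\delta|Z|$ proves the lemma. ∎

**Lemma 3.2.** *In case (b), the cut player can force $\phi(H)=\Omega(\psi)$ in $r$ further rounds.*

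*Proof.* Let $\gamma=\eta^2/(9\delta)$, so that $\gamma=\Theta(\psi)$ and $\gamma\le r$. In each of the $r$ rounds, every vertex of $U$ will select one crossing edge. The cut player puts into $S$ all of $U$, together with every vertex that has already received at least $r$ selected edges. There are at most $|U|$ vertices of the latter kind, so they all fit in one side of a bisection. At the end, each vertex of $U$ has $r$ selected edges into $\bar U$, and each vertex of $\bar U$ has received at most $2r$.

Consider any cut, and let $X$ be a side of it with $|X\setminus U|\le|\bar U|/2$. By (4) and (b), $\partial X\ge\gamma|X\setminus U|$. Counting selected edges gives $\partial X\ge r|X\cap U|-2r|X\setminus U|$. Hence
$$|X|\ \le\ \partial X/r+3|X\setminus U|\ \le\ 4\,\partial X/\gamma,$$
and $\phi(H)\ge\gamma/4$. ∎

*Proof of Theorem 1.4.* By Lemma 3.1, case (b) is reached within $1024r\ln n/\ln(4\sigma)$ rounds. With Lemma 3.2, this gives expansion $\Omega(\psi)$ in $O(r\log n/\log(2r/\psi))$ rounds. The expansion of a sum of graphs is at least the sum of their expansions, so running the strategy afresh a constant number of times gives expansion $\psi$. Every step takes polynomial time. ∎

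## 4 Winning in Fewer than $r$ Rounds

This section proves Theorem 1.5. An *$(s,b)$-spreader* for $H$ is a doubly stochastic matrix $R$ with all entries at most $1/s$, such that $b\,R[X]\le\partial X$ for every $X\subseteq V$. The cut player works in phases, each of which increases $s$ and decreases $b$.

**Lemma 4.1.** *There are absolute constants $C_1,C_2$ such that the following holds. Suppose $H$ has an $(s,b)$-spreader with $b\le r$. Let $K\ge1$, and suppose $\tau=\lceil C_1K\log^2n\rceil$ is at most $r/20$. Then in $\tau$ rounds the cut player can force an $(s',b')$-spreader, where*
$$s'=\min\Big\{\frac{sK}2,\ \frac n{C_2\log^4n}\Big\},\qquad b'=\frac{bK}{12r}.$$
*If $sK\ge n$, he also forces $\phi(H)\ge b'$.*

The idea is to send mass along a crossing edge and then onward along the old spreader $R$. If a destination receives at most $K$ units, it behaves like a vertex of a $K$-regular weave. If it receives more, then it has at least $sK$ sources, and sending the mass back to those sources spreads it as required. We prove the lemma in four steps.

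**Step 1: outlets.** In round $t$ of the phase, each vertex $u$ selects one crossing edge $uc_t(u)$ of the weave. We then append $u$ to the *client list* of $c_t(u)$. The lists start empty, may contain repetitions, and grow by at most $r$ entries per round.

A vertex is *busy* in a round if its list has at least $r$ entries when the round begins. There are at most $n\tau/r\le n/20$ busy vertices. The *outlet* of a vertex $v$ is a probability distribution, known at the start of the round:

- If $v$ is not busy, its outlet is $R(v,\cdot)$.
- If $v$ is busy, its outlet is the average of $R(u,\cdot)$ over the last $r$ entries $u$ of its list.

In Step 2, each $u$ will use either its own outlet or that of $c_t(u)$. Let $D_t(u,\cdot)$ be the outlet it uses. The matrix $D_t$ has row sums 1 and entries at most $1/s$. We claim that at the end of the phase, for every $X$,
$$\sum_{t=1}^\tau D_t[X]\ \le\ 8\,\partial X+4r\,R[X]\ \le\ \frac{12r}b\,\partial X. \tag{5}$$

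To see this, route $D_t(u,\cdot)$ along the edge $uc_t(u)$ if needed, then along the edge to an earlier client if needed, and finally along a row of $R$. We count how much is routed through each edge and each row.

Before a vertex becomes busy, its outlet is used at most $2r$ times by clients and at most $\tau$ times by itself. This is at most $3r$ uses. Likewise, the outlet is used at most $3r$ times while any given entry is among the last $r$ in the list. Each of these uses sends at most $1/r$ through that entry, for a total of at most 3.

Every vertex occurs in $\tau$ list entries, so each row of $R$ is used with total weight at most $3r+3\tau\le4r$. Every new edge corresponds to at most two entries, and carries at most $1+3$ for each. The triangle inequality now gives (5).

**Step 2: one round.** Let $\ell_t(z)=\sum_uD_t(u,z)$. Call $z$ *heavy* if $\ell_t(z)>K$, and *light* otherwise. With $\mathbf e_u$ denoting a standard basis vector, define
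$$h_t(u)=\sum_{z\text{ heavy}}D_t(u,z),\qquad L_t=\sum_u\sum_{z\text{ light}}D_t(u,z)(\mathbf e_u-\mathbf e_z)(\mathbf e_u-\mathbf e_z)^{\mathsf T}+\operatorname{diag}(h_t).$$

**Claim 4.2.** *Given $x\perp\mathbf 1$ at the start of round $t$, the cut player can ensure that $x^{\mathsf T}L_tx\ge\|x\|^2/104$.*

*Proof.* Let $y_v$ be a median of $x$ under the outlet of $v$. Sort the vertices by $y$, and query a bisection for which $y\le\mu$ on $S$ and $y\ge\mu$ on $\bar S$, for some real $\mu$.

One of $u$ and $c_t(u)$ lies on each side. If $x_u\le\mu$, let $u$ use the outlet of the one in $\bar S$, and otherwise the outlet of the one in $S$. A vertex $z$ drawn from $D_t(u,\cdot)$ then satisfies $|x_u-x_z|\ge|x_u-\mu|$ with probability at least $\frac12$. A light $z$ contributes $(x_u-x_z)^2$ to the quadratic form, and a heavy $z$ contributes $x_u^2$. Therefore
$$x^{\mathsf T}L_tx\ge\tfrac12G,\qquad\text{where }G=\sum_u\min\{x_u^2,(x_u-\mu)^2\}.$$

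Suppose $\mu\ge0$; the other case is symmetric. At least $2n/5$ vertices of $\bar S$ are not busy, and each of their rows in $R$ gives mass at least $\frac12$ to $\{z:x_z\ge\mu\}$. The columns of $R$ sum to 1, so this set has at least $n/5$ vertices.

Since $x\perp\mathbf 1$, the negative entries of $x$ have total absolute value at least $n\mu/5$. Each contributes its square to $G$, so $G\ge n\mu^2/25$ by Cauchy–Schwarz. Finally, $\|x\|^2\le2G+2n\mu^2\le52G$. ∎

**Step 3: choosing the vectors.** In this section let $\delta=1/(4K)$, and put $N_t=I-\delta L_t$. The matrix $L_t$ is diagonally dominant, with diagonal entries at most $1+K\le2K$. Hence $N_t$ is symmetric and entrywise nonnegative, with $0\preceq N_t\preceq I$ and $N_t\mathbf 1=\mathbf 1-\delta h_t$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and define $Y_0=\Pi$ and $Y_t=\Pi N_tY_{t-1}$. In round $t$, write $Y=Y_{t-1}$ and choose a vector $g$ such that
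$$\|Yg\|^2\ge\tfrac12\|Y\|_F^2\qquad\text{and}\qquad(a^{\mathsf T}Yg)^2\le10\ln n\,\|Y^{\mathsf T}a\|^2$$
for all $a$ of the form $\mathbf e_u$ or $\mathbf e_u-\mathbf e_z$. Such a vector exists. A standard Gaussian satisfies the first condition with probability at least $1/12$ by the Paley–Zygmund inequality, and violates the second with probability at most $2n^{-3}$.

Apply Claim 4.2 to $x=Yg$. Since $L_t$ is a nonnegative combination of the matrices $aa^{\mathsf T}$, and $N_t^2\preceq N_t$, we get
$$\|Y_t\|_F^2\ \le\ \|Y\|_F^2-\delta\operatorname{tr}(Y^{\mathsf T}L_tY)\ \le\ \Big(1-\frac\delta{2080\ln n}\Big)\|Y\|_F^2 .$$
For large enough $C_1$ it follows that $\|Y_\tau\|_F\le1/(2n)$.

We next bound the rows of $N_1\cdots N_\tau$. Fix $u$, and let $f_0=\mathbf e_u$ and $f_t=N_tf_{t-1}$. These vectors are nonnegative, and the average $\bar f_t$ of the entries of $f_t$ is at most $1/n$. They satisfy
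$$\Pi f_t=\Pi N_t\Pi f_{t-1}-\delta\bar f_{t-1}\Pi h_t .$$
The last term has norm at most $\delta/\sqrt n$, so $\|\Pi f_\tau-Y_\tau\mathbf e_u\|\le\delta\tau/\sqrt n$. Hence row $u$ of $N_1\cdots N_\tau$ has norm
$$\|f_\tau\|\ \le\ \frac{2+\delta\tau}{\sqrt n}\ =\ O\Big(\frac{\log^2n}{\sqrt n}\Big). \tag{6}$$

**Step 4: the new spreader.** We return the mass sent to heavy vertices to their sources. Define
$$B_t(u,v)=\sum_{z\text{ heavy}}\frac{D_t(u,z)D_t(v,z)}{\ell_t(z)},\qquad A_t=N_t+\delta B_t .$$
The matrix $B_t$ is symmetric with row sums $h_t$, so $A_t$ is symmetric and doubly stochastic. The triangle inequality through $z$ gives $A_t[X]\le2\delta D_t[X]$.

Set $P=A_1\cdots A_\tau$ and $R'=PP^{\mathsf T}$. By (3) and (5),
$$P[X]\le\frac{\partial X}{2b'},\qquad R'[X]\le\frac{\partial X}{b'}. \tag{7}$$

To bound the entries of $R'=A_1\cdots A_\tau A_\tau\cdots A_1$, expand one of its rows according to the first factor at which $\delta B_t$ is taken in place of $N_t$. The term in which this never happens has entries $O(\log^4n/n)$, by (6) and Cauchy–Schwarz.

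Consider any other term, and let $\pi$ be its total mass. Since $B_t(u,v)\le h_t(u)/(sK)$, its entries just after the factor $\delta B_t$ are at most $\pi/(sK)$. The remaining factors are doubly stochastic and cannot increase the largest entry. The masses $\pi$ sum to at most 1. Thus every entry of $R'$ is at most $1/(sK)+O(\log^4n/n)$, which is at most $1/s'$ for large enough $C_2$.

Finally, suppose $sK\ge n$. Then $\ell_t(z)\le n/s\le K$, so no vertex is ever heavy. Hence $A_t=N_t$ commutes with $\Pi$, and $Y_\tau=P^{\mathsf T}-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. All entries of $P$ are therefore at least $1/(2n)$. For $|X|\le n/2$ this gives $P[X]\ge|X|/2$, and (7) yields $\phi(H)\ge b'$. This proves Lemma 4.1. ∎

*Proof of Theorem 1.5.* Let $K=12r^{1-1/k}$. Suppose first that $\tau>r/20$ or $K<C_2\log^4n$. In the second case $r=O(\log^8n)$, and $k\ge\log n/\log r$ then gives $r^{1/k}=O(1)$. So in both cases $r=O(K\log^2n)$. Theorem 1.4 with $\psi=1$ wins in $O(kr)=O(kK\log^2n)$ rounds, as required.

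Otherwise, play one arbitrary round. The weave is simple, so its adjacency matrix divided by $r$ is an $(r,r/2)$-spreader. After $k-1$ applications of Lemma 4.1 we have
$$s\ge\min\Big\{r(K/2)^{k-1},\ \frac n{C_2\log^4n}\Big\},$$
and hence $sK\ge n$. One more application gives
$$\phi(H)\ge\frac r2\Big(\frac K{12r}\Big)^k=\frac12 .$$
The number of rounds is $1+k\tau$. ∎

## 5 Proof of Corollary 1.6

For part 1, apply Theorem 1.3 with $\rho=r$ and with $k=\lfloor\log n/\log(r\log^2n)\rfloor$ levels. Its hypothesis holds because $r(k^2r)^{k-1}\le(r\log^2n)^k\le n$. The assumption $r\ge(\log n)^\varepsilon$ gives $k=\Theta(\log n/\log r)$. The assumption $\log^2r\le C^2\log n$ then gives $(3r)^{1/k}=O(1)$. So $\Omega(r\log n/\log r)$ rounds are needed even for $\psi=\frac13$. Theorem 1.4 with $\psi=r^{1-\varepsilon}$ gives the matching upper bound.

For part 2, apply Theorem 1.5 with $k=\lceil\log n/\log r\rceil\le2\log n/\log r$. Here $r^{1/k}\ge\log^4n$, so $\mathcal T(n,r)=O(r/\log n)$.

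For part 3, the upper bound is Theorem 1.5. The lower bound is Theorem 1.3 with $\rho=(n/r)^{1/(k-1)}/k^2$, which satisfies $\Omega(r)\le\rho\le r$. ∎

## A Appendix: Omitted Proofs

Both facts below are standard. The first is a one-dimensional Steinitz rearrangement argument.

**Proposition A.1.** *Consider a collection of items, each consisting of at most $a$ blocks colored red or blue. For every integer $q\ge1$, the items can be divided into $q$ groups so that each group has a $1/q$ share of the blocks of each color, up to an additive error of $3a$.*

*Proof.* Let $W$ be the total number of blocks, and let $\alpha$ be the fraction of them that are red. Define the *excess* of an item as its number of red blocks minus $\alpha$ times its size. The excesses lie in $[-a,a]$ and sum to zero.

Order the items by always taking next one whose excess has sign weakly opposite to the current sum. Every prefix then has excess in $[-a,a]$. For $i=1,\dots,q-1$, cut the order after the first prefix of size at least $iW/q$. Each resulting group has size within $a$ of $W/q$, and excess in $[-2a,2a]$. The claim follows for both colors. ∎

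For the second fact we use the algorithmic Cheeger inequality [AM85, Alo86] in the following form. Let $Q$ be a symmetric nonnegative rational matrix on a set $W$, with row sums at most 1. Let $\varphi$ be the minimum of $Q(X,W\setminus X)/|X|$ over $0<|X|\le|W|/2$. Then one can find in polynomial time a set $X$ in this range whose ratio is at most $3\sqrt\varphi$.

**Proposition A.2.** *Given a symmetric doubly stochastic rational matrix $Q$ and $\eta>0$, one can find in polynomial time a set $U$ satisfying (a) or (b) of Section 3.*

*Proof.* Start with $U=\emptyset$. While $|U|<n/8$, apply the Cheeger algorithm to the restriction of $Q$ to $\bar U$. If the set it returns has ratio greater than $\eta$, then $\varphi>\eta^2/9$, and we stop with (b). Otherwise add that set to $U$. This preserves the inequality $Q(U,\bar U)\le\eta|U|$.

Each step adds at most half of the remaining vertices. So when $|U|$ first reaches $n/8$ it is at most $9n/16$, and (a) holds. ∎
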